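# Learning Classifiers for PDDL Planning Is PSPACE-Complete and Hard to Approximate Within $N^{1-\varepsilon}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the task of finding a small formula of First-Order Temporal Logic (FTL) that tells the traces of one planning agent from those of others. Lequen proved this problem NP-hard and left its PSPACE-hardness open. We prove that it is PSPACE-complete, already for one binary predicate and two traces of one state each. The hardness comes with an essentially optimal gap. For every $\varepsilon>0$, on examples with $N$ objects, it is PSPACE-hard to tell whether some classifier has size at most $N^{\varepsilon}$ or every classifier needs more than $N^{1-\varepsilon}$ quantifiers. We also show that the $\forall^*\exists^*$ fragment, which is the one Lequen's algorithm learns, is $\Sigma_3^p$-complete.

## 1 Introduction

A logical formula is a convenient summary of how an agent solves planning tasks, since a person can read it and a machine can check it on new plans. For the summary to carry over from one instance to another, it has to quantify over objects. Lequen [11] therefore proposed to learn FTL formulas from labelled traces, under bounds on the numbers of operators and quantifiers. He proved the decision problem NP-hard, placed it in PSPACE, and left open whether it is PSPACE-hard.

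Without quantifiers, learning a temporal formula of bounded size is NP-complete [4, 7, 12]. With quantifiers, the closest results concern games on finite structures. Pezzoli [16] proved that separability within a given quantifier rank is PSPACE-complete. Fagin, Immerman, Kolaitis, Lenchner and Sengupta [6] proved that separability with a given number of quantifiers is PSPACE-hard. For the number of variables in counting logic, the problem was recently shown to be EXPTIME-complete [14, 20]. These three problems ask about an exact threshold and place no bound on the connectives, so the separating formula need not be short.

In this paper, we settle Lequen's question and show that the problem stays PSPACE-hard when the learner may exceed its budget by an almost linear factor. The same reduction gives the factor $N^{1-\varepsilon}$ for all three measures above.

The reduction builds a system of parity equations stating that a low-degree invariant proves that a given program never accepts. If the program accepts, a short formula exposes the contradiction by following the run. If it does not, an invariant exists in a completion of the polynomial ring, and low-degree polynomials can imitate it locally.

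Several ingredients come from earlier work. Asserting that a small certificate exists, and imitating a huge one, is the plan of Atserias and Müller [2]. We use the curve of Parvaresh and Vardy [15], with the interpolation argument of Guruswami, Umans and Vadhan [9]. Our tables of values follow the evaluation data structures of Kedlaya and Umans [10] and of Bhargava, Ghosh, Kumar and Mohapatra [3]. The idea of seeking a polynomial gap directly from algebra in characteristic two comes from the recent NP-hardness proofs for closest vector and nearest codeword by OpenAI [13] and Song (see [8]).

Section 2 fixes notation and Section 3 states the results. Section 4 turns parity equations into traces. Sections 5 and 6 construct the equations, and Section 7 treats the $\forall^*\exists^*$ fragment.

## 2 Background

### 2.1 Planning with PDDL

We use the formalism of [11]. A *domain* provides types, typed predicates and action schemas. An *instance* provides typed objects, an initial state and a goal. A *fluent* is a predicate applied to objects of the right types, and a *state* is a set of fluents. A *trace* is the sequence of states visited by a plan, and is always given with its instance.

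Our reductions use an empty goal and the empty plan, so every trace has one state. Let $\mathcal D_0$ be the domain with one type, one binary predicate $E$ and no action. We identify its one-state traces with finite digraphs.

### 2.2 First-Order Temporal Logic (FTL)

An FTL formula is a prefix of typed quantifiers followed by a quantifier-free part, with no free variable. That part is built from atoms and $\top$ by the operators $\neg,\wedge,\vee,\Rightarrow,\mathsf U,\bigcirc,\lozenge,\square$ and the past versions of the last three. There is no equality symbol. The *size* of a formula is its number of quantifiers plus its number of operators.

On a one-state trace, $\bigcirc\varphi$ is false, $\lozenge\varphi$ and $\square\varphi$ mean $\varphi$, and the past versions behave likewise. The formula $\varphi\,\mathsf U\,\varphi'$ means $\varphi'$. Hence on digraphs, a formula with $K$ quantifiers is equivalent to a first-order sentence with at most $K$ variables. Conversely, an equality-free sentence over $\neg,\wedge,\vee,\Rightarrow$ can be put in prenex form without changing its size.

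A formula *separates* $(G^+,G^-)$ if it is true on $G^+$ and false on $G^-$.

### 2.3 Parity systems

A *parity system* $\Gamma$ is a finite list of affine forms over $\mathbb F_2$, called *equations*, which are required to vanish.

**Definition 1 (Refutation).** A *refutation* of $\Gamma$ is a sequence of its equations, possibly with repetitions, whose sum is the constant $1$. Its *width* is the largest number of variables in a partial sum.

By linear algebra, every unsatisfiable system has a refutation.

**Definition 2 (Local consistency).** The system $\Gamma$ is *$\kappa$-consistent* if there is a non-empty family of partial assignments, each defined on at most $\kappa$ variables, such that:

- the family is closed under restriction;
- each member satisfies every equation whose variables it assigns;
- each member extends, within the family, to every superset of its domain of size at most $\kappa$.

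## 3 The FTL learning problem

### 3.1 Problem definition

**Problem 1 (FTL learning, decision version).**

*Input:* A domain, a set of traces with rational scores, bounds $r,q\in\mathbb N$, and a threshold $\ell$.

*Output:* Yes iff there is a formula with at most $r$ operators and $q$ quantifiers such that the traces satisfying it have total score at least $\ell$.

The bounds $r$ and $q$ are written in unary, so that candidate formulas have polynomial length, as the PSPACE upper bound of [11] requires. Our lower bounds then also hold for binary bounds.

### 3.2 Complexity

**Theorem 1.** *Let $0<\varepsilon<1/2$ and $L\in\mathrm{PSPACE}$. There is a deterministic polynomial-time algorithm that maps each word to two one-state traces $G^+,G^-$ over $\mathcal D_0$, each with $N$ objects and at most $3N$ fluents, such that:*

*(a) if the word is in $L$, a formula of size at most $N^\varepsilon$, without temporal operators, separates $(G^+,G^-)$;*

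*(b) otherwise, $G^+$ and $G^-$ satisfy the same FTL formulas with at most $N^{1-\varepsilon}$ quantifiers, whatever their number of operators. They even satisfy the same first-order sentences with at most $N^{1-\varepsilon}$ variables, with equality and counting quantifiers allowed.*

**Corollary 2.** *FTL learning is PSPACE-complete, even over $\mathcal D_0$ with one positive and one negative trace, each of one state.*

**Corollary 3.** *For every $\varepsilon>0$, it is PSPACE-hard to approximate within a factor $N^{1-\varepsilon}$ the least size of a formula separating a given separable pair of digraphs on $N$ objects. The same holds for the least number of quantifiers, quantifier rank or number of variables of a separating first-order sentence, with or without equality and counting.*

These statements are proved in Section 6.5. The exponent $1$ is optimal for sparse examples such as ours, by the following simple bound.

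**Proposition 4.** *If a pair of digraphs is separable, and the first has $N$ objects and $F$ fluents, then a separating formula of size $O(F+N\log N)$ can be computed in polynomial time.*

*Proof.* Let $u\sim v$ be the fixed formula saying that $u$ and $v$ have the same in-neighbours and the same out-neighbours. It defines a congruence, so a digraph and its quotient satisfy the same equality-free sentences.

Number the classes of the first digraph $1,\dots,t$. Take the sentence stating that there are $x_1,\dots,x_t$ such that:

- every $u$ satisfies $u\sim x_i$ for exactly one $i$;
- $E(u,v)$ holds iff $u\sim x_i\wedge v\sim x_j$ for some arc $(i,j)$ of the quotient.

Uniqueness takes size $O(t\log t)$: for each binary digit, forbid two matching indices that differ in that digit. The sentence holds exactly in the digraphs with an isomorphic quotient, so it separates the pair. ∎

We reduce from the following problem. A *bit program* of size $n$ has $n$ Boolean cells and $n$ states, including an initial state $\mathrm{init}$ and an accepting state $\mathrm{acc}$. Each state $\sigma\ne\mathrm{acc}$ has a cell $i(\sigma)$ and, for each $v\in\mathbb F_2$, exactly one transition $(\sigma,v,\sigma',f)$ with $f\in\mathbb F_2$. This transition applies when the cell holds $v$. It adds $f$ to the cell and moves to $\sigma'$.

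**Problem 2 (Acceptance).**

*Input:* A bit program.

*Output:* Yes iff its run from $\mathrm{init}$, with all cells at $0$, reaches $\mathrm{acc}$.

This problem is PSPACE-hard. Indeed, take a polynomial-space Turing machine with a binary tape, let it first write its input, and include the head position in the state. By padding, we may assume that $n$ exceeds any given constant.

## 4 From parity systems to traces

Let $\Gamma$ be a non-empty parity system with one to three variables per equation. Let $\Gamma^0$ be the same system with all constant terms removed. We use the standard encoding going back to [5, 1]. The digraph $G(\Gamma)$ has:

- two *literals* $\langle x,0\rangle,\langle x,1\rangle$ for each variable $x$, called *twins* and joined by arcs in both directions;
- a *blank* $\langle e,a\rangle$ for each equation $e$ and each assignment $a$ of its variables that satisfies it, with an arc to each literal $\langle x,a(x)\rangle$.

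The digraphs $G(\Gamma)$ and $G(\Gamma^0)$ have the same number $N$ of objects, and out-degree at most $3$.

**Lemma 5.** *If $\Gamma$ has a refutation of width $w$, then a formula of size $O(w^2\log N)$, without temporal operators, separates $(G(\Gamma),G(\Gamma^0))$.*

*Proof.* Let a literal $\langle x,c\rangle$ denote the form $x+c$, and let every blank denote $0$. Define
$$\mathrm{Tw}(u,v):=E(u,v)\wedge E(v,u),\qquad u\approx v:=\forall s\,\big(\mathrm{Tw}(u,s)\Leftrightarrow \mathrm{Tw}(v,s)\big).$$
The first formula defines twins, and the blanks are the objects without a twin. The second holds iff $u$ and $v$ denote the same form.

Call a triple *null* if one of the following holds:

- its first two entries denote the same form and its third is a blank;
- its literals are pairwise distinct and are exactly the out-neighbours of some blank.

A fixed equality-free formula expresses this. The sum of a null triple is $0$ or an equation, and every equation is the sum of a null triple.

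Put $W=w+4$, and consider $W$-tuples of objects up to $\approx$. A *move* does one of the following:

1. it leaves the tuple unchanged, or swaps two adjacent entries;
2. it replaces the first two entries, if both are literals, by their twins;
3. it replaces the first three entries, if they are null, by any null triple.

A formula $R_0(\bar u,\bar v)$ of size $O(W^2)$ expresses one move. As in [18], put
$$R_{j+1}(\bar u,\bar v):=\exists\bar s\,\forall\bar u'\,\forall\bar v'\,\Big[\big((\bar u'\approx\bar u\wedge\bar v'\approx\bar s)\vee(\bar u'\approx\bar s\wedge\bar v'\approx\bar v)\big)\Rightarrow R_j(\bar u',\bar v')\Big].$$
Then $R_j$ expresses reachability in at most $2^j$ moves. For $j=W\lceil\log_2N\rceil$, it expresses reachability and has size $O(W^2\log N)$. Our sentence says that a tuple of blanks can reach a *goal*, that is, a pair of twins followed by blanks.

In $G(\Gamma^0)$, moves preserve the constant term of the sum of the tuple. A goal has sum $1$, so the sentence is false there.

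In $G(\Gamma)$, we follow the refutation. We maintain a tuple whose literals have distinct variables and whose sum is the current partial sum. It has at least four blanks, so we can insert a null triple for the next equation and still keep a blank. Then, as long as two entries share a variable, we proceed as follows.

- If they are equal, erase both by move 3.
- If they are twins and a third literal is present, apply move 2 to that literal and one of the twins, then erase the equal pair.
- If they are twins and no third literal is present, swaps lead to a goal.

Literals with distinct variables cannot sum to the constant $1$. So the last case occurs by the end of the refutation. ∎

The next lemma is standard (compare [1]). We include its proof for completeness.

**Lemma 6.** *If $\Gamma$ is $3K$-consistent, then $G(\Gamma)$ and $G(\Gamma^0)$ satisfy the same sentences with $K$ variables, with equality and counting quantifiers allowed.*

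*Proof.* For a member $g$ of the family, define
$$\iota_g\langle x,c\rangle=\langle x,c+g(x)\rangle,\qquad \iota_g\langle e,a\rangle=\langle e,a+g|_e\rangle$$
on the objects whose variables $g$ assigns. This is a partial isomorphism from $G(\Gamma^0)$ to $G(\Gamma)$. We show by induction that every $\iota_g$ preserves the truth value of every formula with $K$ variables.

Only quantifiers need an argument. A quantified formula has at most $K-1$ parameters, so we may restrict $g$ to at most $3K-3$ variables of $\Gamma$. For each variable or equation of $\Gamma$, choose an extension $g'$ that covers it. Then $\iota_{g'}$ is a bijection between the corresponding objects of the two digraphs, and by induction it matches witnesses with witnesses. So both digraphs have the same number of witnesses. ∎

## 5 Polynomial invariants

**Configurations.** Fix a bit program of size $n$ and a field $\mathbb F$ with $2^\nu$ elements, where $\nu\ge n$. Let $T(Y)=\sum_{j<\nu}Y^{2^j}$. Its restriction to $\mathbb F$ is the field trace $\operatorname{Tr}:\mathbb F\to\mathbb F_2$. Every $\mathbb F_2$-linear form on $\mathbb F$ can be written $x\mapsto\operatorname{Tr}(cx)$.

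Choose $\delta$ with $\operatorname{Tr}\delta=1$, a basis $\beta_1,\dots,\beta_\nu$ over $\mathbb F_2$, and its trace-dual basis $\gamma_1,\dots,\gamma_\nu$. We regard any $\xi\in\mathbb F$ as a memory whose cell $i$ holds $\operatorname{Tr}(\gamma_i\xi)$.

For a transition $\tau=(\sigma,v,\sigma',f)$, put
$$\beta_\tau=f\beta_{i(\sigma)},\qquad y_\tau(X)=\gamma_{i(\sigma)}X+v\delta .$$
Then $\tau$ applies to $(\sigma,\xi)$ iff $\operatorname{Tr}y_\tau(\xi)=0$, and it leads to $(\sigma',\xi+\beta_\tau)$.

**Identities.** We introduce unknown polynomials in $X$: one polynomial $V$, a polynomial $P_\sigma$ for each state, and polynomials $S_\tau,G_{\tau,0},\dots,G_{\tau,\nu-1}$ for each transition. The *identities* ask that the following expressions vanish:
$$\begin{aligned}
D_{\mathrm{init}}&=P_{\mathrm{init}}+\delta+XV,\qquad\qquad D_{\mathrm{acc}}=P_{\mathrm{acc}},\\
D_{\tau,0}&=P_\sigma(X)+P_{\sigma'}(X+\beta_\tau)+S_\tau^2+S_\tau+y_\tau\sum_{j<\nu}G_{\tau,j},\\
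D_{\tau,j}&=G_{\tau,j}+G_{\tau,j-1}^2\qquad(1\le j<\nu).
\end{aligned}$$
Since squaring is additive, these expressions are $\mathbb F_2$-affine in the unknowns. They force the bit $\operatorname{Tr}P_\sigma(\xi)$ to be $1$ initially and $0$ on acceptance. The next lemma shows that they also keep it constant along a run.

**Lemma 7.** *If $\tau$ applies to $(\sigma,\xi)$, there are $c_0,\dots,c_{\nu-1}\in\mathbb F$ such that, for all values of the unknowns,*
$$\operatorname{Tr}P_\sigma(\xi)+\operatorname{Tr}P_{\sigma'}(\xi+\beta_\tau)=\sum_{j<\nu}\operatorname{Tr}\big(c_jD_{\tau,j}(\xi)\big).$$

*Proof.* Let $y=y_\tau(\xi)$, so that $\operatorname{Tr}y=0$. If $g\in\mathbb F^\nu$ satisfies $g_j=g_{j-1}^2$ for all $j\ge1$, then $\sum_jg_j=\operatorname{Tr}g_0\in\mathbb F_2$, and so $\operatorname{Tr}(y\sum_jg_j)=0$. By linear algebra over $\mathbb F_2$, there are $c_1,\dots,c_{\nu-1}$ with
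$$\operatorname{Tr}\Big(y\sum_jg_j\Big)=\sum_{j\ge1}\operatorname{Tr}\big(c_j(g_j+g_{j-1}^2)\big)\quad\text{for all }g\in\mathbb F^\nu.$$
Take $c_0=1$ and use $\operatorname{Tr}(s^2+s)=0$. ∎

**Completion.** Let $\widehat R$ be the inverse limit of the rings $\mathbb F[X]/(a)$ over all $a\ne0$. By the Chinese remainder theorem, it is the product of the completions $\widehat R_p$ of $\mathbb F[X]$ at the monic irreducible polynomials $p$. The substitution $X\mapsto X+\beta$ extends to an automorphism of $\widehat R$, which turns congruences modulo $a(X)$ into congruences modulo $a(X+\beta)$. So the identities make sense in $\widehat R$.

**Lemma 8.** *If the program does not accept, the identities have a solution in $\widehat R$.*

*Proof.* For $\xi\in\mathbb F$, let $\chi_\sigma(\xi)$ be $0$ if the run from $(\sigma,\xi)$ accepts, and $1$ otherwise. Let the component of $P_\sigma$ at $p=X+\xi$ be the constant $\delta\chi_\sigma(\xi)$, and let its components at non-linear $p$ be $0$.

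Then $D_{\mathrm{acc}}=0$. The element $P_{\mathrm{init}}+\delta$ has component $0$ at $p=X$, and $X$ is a unit in all other components. Hence some $V$ gives $D_{\mathrm{init}}=0$.

Fix $\tau$, and put $C=P_\sigma(X)+P_{\sigma'}(X+\beta_\tau)$. We choose the unknowns of $\tau$ separately in each $\widehat R_p$. Let $\mathbb K$ be its residue field, with absolute trace $\operatorname{tr}$. Let $\xi,y,\bar C\in\mathbb K$ be the residues of $X,y_\tau,C$. We claim that some $g\in\mathbb K$ satisfies
$$\operatorname{tr}\big(\bar C+yT(g)\big)=0.\tag{1}$$
Since $\operatorname{tr}$ is invariant under squaring,
$$\operatorname{tr}\big(yT(g)\big)=\sum_{j<\nu}\operatorname{tr}\big(y^{2^{\nu-1-j}}g^{2^{\nu-1}}\big)=\operatorname{tr}\big(T(y)\,g^{2^{\nu-1}}\big).$$
If $T(y)\ne0$, this takes both values as $g$ varies, and the claim holds.

If $T(y)=0$, then $y^{2^\nu}+y=T(y)^2+T(y)=0$. So $y\in\mathbb F$, hence $\xi\in\mathbb F$, and $\tau$ applies to $(\sigma,\xi)$. The program is deterministic, so $\chi_\sigma(\xi)=\chi_{\sigma'}(\xi+\beta_\tau)$. Thus $\bar C=0$, and $g=0$ works.

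Let $G_{\tau,0}$ be any element of $\widehat R_p$ with residue $g$, and put $G_{\tau,j}=G_{\tau,0}^{2^j}$. By (1), the equation $S^2+S=C+y_\tau T(G_{\tau,0})$ has a root in $\mathbb K$. This root is simple, so Hensel's lemma lifts it to a root $S_\tau\in\widehat R_p$. ∎

## 6 Reduction to parity systems

### 6.1 Preliminaries to the encoding

**Parameters.** Let $m=\lceil7/\varepsilon\rceil$. Implicit constants may depend on $m$, and $n$ is large. Define:

- $h$, the least power of two with $h\ge n^{2m+2}$;
- $d=2(n+2)mh$;
- $Q$, the least power of two with $Q\ge2nmd$;
- $K=Q^{m-2}$ and $k=3K(Q+1)$.

We have $h\le Q=O(n^2h)$, so $h^m=\Omega(Q^m/n^{2m})=\Omega(n^2Q^{m-1})$. For large $n$, this gives
$$4(n+1)k\le h^m.\tag{2}$$

Let $\mathbb F$ have $Q^n$ elements, so that $\nu=n\log_2Q\le n^2$. Let $\Lambda$ be its subfield with $Q$ elements, and let $\mathbb F=\Lambda(\theta)$. An irreducible polynomial of degree $\nu$ over $\mathbb F_2$ can be found deterministically in time polynomial in $\nu$ [17]. We take $\theta$ to be its root, and obtain the other field data by linear algebra.

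**Lifting.** Let $z=(z_0,\dots,z_{m-1})$. Unless stated otherwise, the degree of a polynomial in $z$ is its total degree. Let $\rho:\mathbb F[z]\to\mathbb F[X]$ be the substitution $z_i\mapsto X^{h^i}$, and write $\bar\xi=(\xi,\xi^h,\dots,\xi^{h^{m-1}})$. Since $h$ is a power of two,
$$R(\bar\xi)=\rho(R)(\xi),\qquad\rho\big(R(z+\bar\beta)\big)=\rho(R)(X+\beta).\tag{3}$$
For $b\in\mathbb F[X]$ of degree less than $h^m$, define $b^\uparrow$ by replacing each $X^j$ by $\prod_iz_i^{j_i}$, where the $j_i$ are the base-$h$ digits of $j$. This map is linear, $\rho(b^\uparrow)=b$, and $\deg b^\uparrow\le mh$.

Put $e_i=z_i^h+z_{i+1}$ for $0\le i\le m-2$. Then
$$\rho(R)=0\ \Longrightarrow\ R=\sum_ie_iR_i\ \text{ for some }R_i\text{ with }\deg R_i\le\deg R-h.\tag{4}$$
To see this, repeatedly replace a factor $z_i^h$ by $z_{i+1}$ in a monomial. Each step lowers the degree of that monomial and adds a multiple of $e_i$ of degree at most $\deg R$. The remainder has degree less than $h$ in each of $z_0,\dots,z_{m-2}$. Distinct monomials of this kind have distinct images under $\rho$, so the remainder is $0$.

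**Local evaluation.** For $x\in\mathbb F^m$, let $x(t)\in\Lambda[t]^m$ be the tuple of polynomials of degree less than $n$ with $x(\theta)=x$. If $\deg R\le2md$, then $R(x(t))$ has degree less than $Q$. Lagrange interpolation on $\Lambda$ gives weights $\omega_\lambda\in\mathbb F$, independent of $R$, such that
$$R(x)=\sum_{\lambda\in\Lambda}\omega_\lambda R(x(\lambda)).\tag{5}$$
Thus any value of $R$ can be read from $Q$ values on the grid $\Lambda^m$.

### 6.2 Core constraints

**Lifted identities.** We now regard each unknown $U$ of Section 5 as a polynomial in $z$, and call it a *main unknown*. For each identity $D$, we add *auxiliary unknowns* $H_{D,0},\dots,H_{D,m-2}$.

Define $\widetilde D$ from $D$ by replacing $X$ by $z_0$ in the coefficients, replacing $P_{\sigma'}(X+\beta_\tau)$ by $P_{\sigma'}(z+\bar\beta_\tau)$, and adding $\sum_ie_iH_{D,i}$. By (3), $\rho(\widetilde D)$ is the expression $D$ evaluated at the polynomials $\rho(U)$.

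**Variables.** For each unknown $U$, main or auxiliary, there is a table with an *entry* $[U](z)\in\mathbb F$ for each $z\in\Lambda^m$. An entry consists of $\nu$ Boolean variables. For $x\in\mathbb F^m$, write
$$\langle U\rangle(x)=\sum_{\lambda\in\Lambda}\omega_\lambda[U](x(\lambda)).$$

**Line constraints.** Fix $\Lambda_0\subseteq\Lambda$ of size $d+1$, with Lagrange basis $(L_\eta)_{\eta\in\Lambda_0}$. Write $z^{i\leftarrow\eta}$ for $z$ with coordinate $i$ set to $\eta$. For every unknown $U$, grid point $z$ and coordinate $i$, we require
$$[U](z)+\sum_{\eta\in\Lambda_0}L_\eta(z_i)\,[U](z^{i\leftarrow\eta})=0.\tag{6}$$

**Identity constraints.** For every identity $D$ and grid point $z$, we require
$$[D](z)=0.\tag{7}$$
Here $[D](z)$ is obtained from $\widetilde D(z)$ by replacing the term $P_{\sigma'}(z+\bar\beta_\tau)$, if present, by $\langle P_{\sigma'}\rangle(z+\bar\beta_\tau)$, and every other value $U(z)$ by $[U](z)$.

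Call the tables *regular* if each lists the values of a polynomial of degree at most $d$ in each variable. Regular tables satisfy (6). For such tables, (5) gives $\langle U\rangle(x)=U(x)$ and $[D](z)=\widetilde D(z)$, and we have $\deg\widetilde D\le2md$.

**Binary equations.** The $\nu$ coordinates of each constraint are affine forms over $\mathbb F_2$, which we call *long equations*. The trace of any scalar multiple of a constraint is a sum of its long equations. Each constraint involves $O(Q)$ entries, located at no more than $Q+1$ grid points, among which we count $z$.

We replace each long equation $c+x_1+\dots+x_l$ by the chain
$$s_0+c,\qquad s_{j-1}+s_j+x_j\quad(1\le j\le l),\qquad s_l,$$
with fresh *chain variables* $s_0,\dots,s_l$. The chain sums to the long equation. Let $\Gamma$ be the list of all these short equations.

There are $O(n\nu)$ tables and identities. So there are $O(n\nu^2Q^m)$ long equations, each with $O(\nu Q)$ variables. The number $N$ of objects of $G(\Gamma)$ is therefore $O(n^7Q^{m+1})$, and for large $n$,
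$$Q^m\le N\le Q^{m+2}.\tag{8}$$
The construction takes polynomial time for fixed $m$.

### 6.3 Accepting programs

**Lemma 9.** *Let $\Phi$ be an affine form over $\mathbb F_2$ in at most $w$ entries that vanishes on all regular tables. Then $\Phi$ is the sum of a sequence of long equations from (6) whose partial sums each involve $O(dw)$ entries.*

*Proof.* The zero tables are regular, so $\Phi$ is linear. Its parts in different tables vanish separately, and we treat them in turn. So let $\Phi=\sum_z\operatorname{Tr}(c_z[U](z))$. As polynomials can be scaled, the hypothesis says that $\sum_zc_zR(z)=0$ for every $R$ of degree at most $d$ in each variable. Call such a form *valid*.

We prove the following by downward induction on $i$. A valid form on at most $w$ points that agree in coordinates $0,\dots,i-1$ can be reduced to $0$ by adding long equations from (6), with at most $w+(m-i)(d+1)w$ entries present at any time.

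For $i=m$ there is at most one point, and its coefficient is $0$.

For $i<m$, use (6) in coordinate $i$ to substitute for each of the entries. This involves at most $(d+2)w$ entries and leaves $\sum_{\eta\in\Lambda_0}\Phi_\eta$, where
$$\Phi_\eta=\sum_z\operatorname{Tr}\big(c_zL_\eta(z_i)\,[U](z^{i\leftarrow\eta})\big).$$
Each $\Phi_\eta$ is valid, because $L_\eta(z_i)R(z^{i\leftarrow\eta})$ again has degree at most $d$ in each variable. Its at most $w$ points agree in coordinates $0,\dots,i$. Eliminate the $\Phi_\eta$ one after another by induction. Those still waiting occupy at most $dw$ entries, which gives the bound.

The equations used for $i=0$ sum to $\Phi$, and each partial sum is $\Phi$ plus an intermediate form. ∎

**Proposition 10.** *If the program accepts, then $\Gamma$ has a refutation of width $O(n^2Q^3)$.*

*Proof.* Let $(\sigma_0,\xi_0),\dots,(\sigma_t,\xi_t)$ be the run, and put $F_j=\operatorname{Tr}\langle P_{\sigma_j}\rangle(\bar\xi_j)$. The forms
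$$1+F_0,\quad F_0+F_1,\quad\dots,\quad F_{t-1}+F_t,\quad F_t$$
sum to $1$, and each partial sum involves at most $Q$ entries.

Let $\Psi$ be one of these forms. There are $\xi\in\mathbb F$ and coefficients $c_D$ such that, on regular tables,
$$\Psi=\sum_D\operatorname{Tr}\big(c_D\widetilde D(\bar\xi)\big).$$
For the first form, use $D_{\mathrm{init}}$ at $\xi=0$. For the last, use $D_{\mathrm{acc}}$ at $\xi_t$. For the others, use the $\nu$ identities of one transition and Lemma 7. By (5), $\Psi$ agrees on regular tables with
$$\Psi'=\sum_D\sum_{\lambda\in\Lambda}\operatorname{Tr}\big(c_D\,\omega_\lambda\,[D](\bar\xi(\lambda))\big).$$
This is a sum of long equations from (7). For each $\lambda$ they involve $Q+O(\nu)$ entries, hence $O(Q^2)$ entries in all.

Lemma 9 applies to $\Psi+\Psi'$. So $\Psi$ is a sum of long equations whose partial sums involve $O(dQ^2)=O(Q^3)$ entries, that is, $O(n^2Q^3)$ variables.

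Concatenate these sequences and expand each long equation into its chain. The expansion adds $O(\nu Q)$ to the width. ∎

### 6.4 Non-accepting programs

Suppose that the program does not accept. Fix a solution $(\widehat U)$ in $\widehat R$, as given by Lemma 8. We show that regular tables can satisfy (7) on any small set of points, and that this set can be moved without changing the entries on the old one.

Call $b\in\mathbb F[X]$ a *modulus* if $b\ne0$ and $\deg b\le k$. Let $\mathcal B=\{0,\beta_1,\dots,\beta_n\}$, and put $b^*=\prod_{\beta\in\mathcal B}b(X+\beta)$.

**Definition 3 (Local solution).** For a modulus $b$, a *$b$-solution* assigns a polynomial of $\mathbb F[z]$ to every unknown, so that:

1. main unknowns have degree at most $d/2$, and auxiliary unknowns have degree at most $d-h$;
2. every main unknown satisfies $\deg\rho(U)<h^m/2$ and $\rho(U)\equiv\widehat U\pmod{b^*}$;
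3. $b^\uparrow$ divides every $\widetilde D$.

Setting all unknowns to $0$ gives a $1$-solution.

**Lemma 11.** *Let $b,b'$ be moduli. Every $b$-solution can be turned into a $b'$-solution by adding multiples of $b^\uparrow$ to the unknowns.*

*Proof.* Write $B=b^\uparrow$, $B'=b'^\uparrow$ and $A=\prod_{\beta\in\mathcal B}B(z+\bar\beta)$. Then $\rho(A)=b^*$ and $\deg A\le(n+1)mh$. Since the characteristic is two, $B$ divides $A(z+\bar\beta)$ for every $\beta\in\mathcal B$.

*Main unknowns.* For each main unknown $U$, let $u$ be the remainder of $\widehat U$ modulo $b^*b'^*$. By (2), $\deg u<2(n+1)k\le h^m/2$. By condition 2, $u+\rho(U)=b^*a$ for some $a$ of degree less than $h^m/2$. Replace $U$ by $U+Aa^\uparrow$.

The new polynomial has degree at most $(n+2)mh=d/2$, and its image under $\rho$ is $u$. So condition 2 holds for $b'$.

*Divisibility.* Fix an identity $D$. Each term of $\widetilde D$, including squares and translates, has changed by a multiple of $B$. Hence we still have $\widetilde D=BC$ for some $C$. Condition 1 gives $\deg\widetilde D\le d$, so $\deg C\le d-\deg B$.

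Now $\rho(U)\equiv\widehat U$ modulo $b^*b'^*$, and $bb'$ divides $(b^*b'^*)(X+\beta)$ for each $\beta\in\mathcal B$. Therefore
$$\rho(U)(X+\beta)\equiv\widehat U(X+\beta)\pmod{bb'}\qquad(\beta\in\mathcal B).$$
Since $(\widehat U)$ solves the identities, $bb'$ divides $\rho(\widetilde D)=b\,\rho(C)$. Thus $\rho(C)=b'c$ for some $c\in\mathbb F[X]$. Condition 2 gives $\deg c\le\deg\rho(\widetilde D)<h^m$.

*Auxiliary unknowns.* The polynomial $R=C+B'c^\uparrow$ lies in the kernel of $\rho$. As $d\ge3mh$, its degree is at most $\max(d-\deg B,\,2mh)=d-\deg B$. By (4), $R=\sum_ie_iR_i$ with $\deg R_i\le d-\deg B-h$.

Add $BR_i$ to $H_{D,i}$. This preserves condition 1, affects no other identity, and turns $\widetilde D$ into $BC+BR=BB'c^\uparrow$. Doing so for every $D$ gives condition 3 for $b'$. ∎

**Proposition 12.** *If the program does not accept, then $\Gamma$ is $3K$-consistent.*

*Proof.* Attach grid points to the variables of $\Gamma$ as follows. A bit of $[U](z)$ gets the point $z$. A chain variable gets all points of the constraint it comes from. A set of at most $3K$ variables then has at most $3K(Q+1)=k$ points.

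A $b$-solution gives regular tables. It induces an assignment of all variables of $\Gamma$, in which each chain variable $s_j$ takes the value $c+x_1+\dots+x_j$. Our family consists of the restrictions of such assignments to sets $Z$ of at most $3K$ variables such that $b^\uparrow$ vanishes at all points of $Z$. It contains the empty assignment and is closed under restriction.

Consider an equation whose variables lie in $Z$. It holds by construction unless it is the last of its chain, in which case it holds iff the long equation does. Long equations from (6) hold by regularity. For a long equation from $[D](z)=0$, the point $z$ is attached to the chain variable. So $b^\uparrow(z)=0$, and condition 3 gives $[D](z)=\widetilde D(z)=0$.

Finally, let $Z'\supseteq Z$ have at most $3K$ variables. Requiring $b'^\uparrow$ to vanish at its points imposes at most $k$ homogeneous linear conditions on the $k+1$ coefficients of $b'$. So some modulus $b'$ satisfies them. Lemma 11 gives a $b'$-solution with the same entries at all zeros of $b^\uparrow$. Its induced assignment agrees with the old one on $Z$, and its restriction to $Z'$ is the required extension. ∎

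### 6.5 Proofs of the main results

*Proof of Theorem 1.* Reduce $L$ to Problem 2, build $\Gamma$, and output $G^+=G(\Gamma)$ and $G^-=G(\Gamma^0)$.

If the program accepts, Proposition 10 and Lemma 5 give a separating formula of size $O(n^4Q^6\log N)$. For large $n$, this is at most $Q^7$, and $Q^7\le N^{7/m}\le N^\varepsilon$ by (8).

Otherwise, Proposition 12 and Lemma 6 show that the digraphs agree on all sentences with $K$ variables. By (8), $K=Q^{m-2}\ge N^{(m-2)/(m+2)}\ge N^{1-\varepsilon}$. ∎

*Proof of Corollary 2.* For membership, as in [11], enumerate the candidate formulas and evaluate each in polynomial space. For hardness, apply Theorem 1 with $\varepsilon=1/3$. Give $G^+$ and $G^-$ the scores $1$ and $-1$, and set $r=q=\lfloor N^{1/3}\rfloor$ and $\ell=1$. A formula reaches the threshold iff it separates the pair. ∎

*Proof of Corollary 3.* We may assume $\varepsilon<1$. Run the reduction with $\varepsilon/2$, and test $\Gamma$ by Gaussian elimination. If $\Gamma$ is satisfiable, the program does not accept, by Proposition 10.

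Otherwise the pair is separable, by Lemma 5. Each of the listed measures is then at most $N^{\varepsilon/2}$ if the program accepts. It exceeds $N^{1-\varepsilon/2}$ if the program does not, since a sentence of quantifier rank $j$ can be written with $j$ variables. An approximation within $N^{1-\varepsilon}$ distinguishes the two cases. ∎

## 7 The $\forall^*\exists^*$ fragment

The formulas of Lemma 5 alternate quantifiers many times, whereas the algorithm of [11] only searches for prefixes $\forall^*\exists^*$. This restricted problem can also be classified exactly.

**Proposition 13.** *With the domain as part of the input, FTL learning restricted to $\forall^*\exists^*$ formulas is $\Sigma_3^p$-complete.*

*Proof.* For membership, guess the formula and evaluate it on each trace with a $\Sigma_2^p$ oracle.

For hardness, we use the $\Sigma_3^p$-completeness of deciding $\exists\bar w\,\forall\bar x\,\exists\bar y\,F$ for $F$ in 3-CNF [19]. Create one type for each propositional variable, directly below a root type. Create the following *groups* of predicates:

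- for each clause, a group $\{C\}$, where the argument types of $C$ are those of the variables of the clause;
- for each variable $v$, a group $\{O_v\}$, with $O_v$ unary on the type of $v$;
- for each $w$ in $\bar w$, a group $\{P_w^0,P_w^1\}$, both unary on the type of $w$.

Let $g$ be the number of groups. Set $r=g-1$, and let $q$ be the number of propositional variables. We use the following one-state traces.

1. A positive trace with one object for each variable, in which all fluents hold.
2. For each group, a negative copy of trace 1 with the fluents of that group removed.
3. For each variable $v$, a trace with two objects for $v$ and one for each other variable. All fluents hold, except $O_v$ on one object. This trace is negative if $v$ is in $\bar x$, and positive otherwise.
4. A positive trace with objects $0_v,1_v$ for each $v$. Each $C$ holds on the tuples satisfying its clause, each $O_v$ holds on both objects, and $P_w^c$ holds only on $c_w$.

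Scores are $\pm1$ and the threshold is the number of positive traces, so a solution must classify every trace correctly.

By traces 1 and 2, a solution contains a well-typed atom from each group. It has at most $g-1$ operators, so these are its only leaves, each occurs once, and all its operators are binary. On trace 1 every subformula is true, and falsifying any one leaf must falsify the whole formula. Among $\wedge,\vee,\Rightarrow,\mathsf U$, only $\wedge$ becomes false whichever of two true arguments is falsified. So the quantifier-free part is a conjunction.

Every $O_v$ occurs, so the bound $q$ forces exactly one quantifier for each $v$. By the traces of item 3, it is universal iff $v$ is in $\bar x$. Up to reordering, a solution therefore has the form
$$\forall\bar x\,\exists\bar y\,\exists\bar w\ \Big(\bigwedge C\wedge\bigwedge_vO_v(v)\wedge\bigwedge_wP_w^{c_w}(w)\Big)$$
for some bits $\bar c$. Conversely, every such formula classifies the traces of items 1 to 3 correctly. It holds on trace 4 iff $\forall\bar x\,\exists\bar y\,F(\bar c,\bar x,\bar y)$ is true. ∎

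## 8 Conclusion

We have shown that learning FTL classifiers is PSPACE-complete, and that approximating their least size within $N^{1-\varepsilon}$ is PSPACE-hard. Unless $\mathrm P=\mathrm{PSPACE}$, no efficient learner can improve by a polynomial factor, in the worst case, on the guarantee obtained by simply describing the positive example. For the $\forall^*\exists^*$ fragment, Proposition 13 rules out an exact polynomial-time algorithm with a MaxSAT oracle, unless the polynomial hierarchy collapses. The approximability of that fragment is left open.

## References

[1] A. Atserias, A. Bulatov, A. Dawar. Affine systems of equations and counting infinitary logic. *Theoretical Computer Science* 410, 2009.

[2] A. Atserias, M. Müller. Automating resolution is NP-hard. *Journal of the ACM* 67, 2020.

[3] V. Bhargava, S. Ghosh, M. Kumar, C. K. Mohapatra. Fast, algebraic multivariate multipoint evaluation in small characteristic and applications. *STOC*, 2022.

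[4] B. Bordais, D. Neider, R. Roy. The complexity of learning LTL, CTL and ATL formulas. *STACS*, 2025.

[5] J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12, 1992.

[6] R. Fagin, N. Immerman, P. Kolaitis, J. Lenchner, R. Sengupta. Who wins the multi-structural game? arXiv:2507.18718, 2025.

[7] N. Fijalkow, G. Lagarde. The complexity of learning linear temporal formulas from examples. *ICGI*, 2021.

[8] S. Gao. Mathematics and efficiency of Song's CVP hardness reduction. arXiv:2610.39211, 2026.

[9] V. Guruswami, C. Umans, S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *Journal of the ACM* 56, 2009.

[10] K. Kedlaya, C. Umans. Fast polynomial factorization and modular composition. *SIAM Journal on Computing* 40, 2011.

[11] A. Lequen. Learning interpretable classifiers for PDDL planning. *ECAI*, 2024.

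[12] C. Mascle, N. Fijalkow, G. Lagarde. Learning temporal formulas from examples is hard. Preprint, 2023.

[13] OpenAI. Closest vector problem. Chapter 7 of *Ten Advances in Mathematics and Theoretical Computer Science*, 2026.

[14] OpenAI. Variable-dimension Weisfeiler–Leman equivalence on general and subcubic graphs. Preprint, github.com/openai/math, 2026.

[15] F. Parvaresh, A. Vardy. Correcting errors beyond the Guruswami–Sudan radius in polynomial time. *FOCS*, 2005.

[16] E. Pezzoli. Computational complexity of Ehrenfeucht–Fraïssé games on finite structures. *CSL*, 1998.

[17] V. Shoup. New algorithms for finding irreducible polynomials over finite fields. *Mathematics of Computation* 54, 1990.

[18] L. Stockmeyer, A. Meyer. Word problems requiring exponential time. *STOC*, 1973.

[19] C. Wrathall. Complete sets and the polynomial-time hierarchy. *Theoretical Computer Science* 3, 1976.

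[20] Lower bounds for the Weisfeiler–Leman algorithm via implicit parity systems. arXiv:2612.37711, 2026.
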